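# The ℓ₁-regularized extreme learning machine has polylogarithmic size and can be trained exactly in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme learning machine (ELM) is a network with one random hidden layer in which only the output weights are trained. An ℓ₁ penalty is added in the hope of obtaining a small network, and the resulting LASSO problem is solved approximately by FISTA or by extragradient methods. Its columns are strongly correlated, so the usual guarantees for the LASSO do not apply. This paper shows that the randomness of a sigmoid hidden layer supplies guarantees of its own. Consider $N$ samples in a fixed dimension $D$, with $m$ hidden nodes and penalty $\lambda$. With high probability, for all data sets at once, every minimizer uses $O((\log m\,\log(2/\lambda))^D)$ nodes. For fixed $\lambda\le1/6$, the order $\log^D m$ is attained. For each data set, with high probability, the exact minimizer is computed in $(N+m)\operatorname{polylog}(m/\lambda)$ real arithmetic operations, without forming the $N\times m$ hidden matrix. No noise model, sparse target or incoherence condition is assumed.

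## 1. Introduction

In the extreme learning machine of Huang, Zhu and Siew [12], the hidden weights and biases of a shallow network are sampled once and then frozen. Training reduces to a convex problem for the output weights. The price is that many hidden nodes must be sampled, since few of them suit the data.

Several authors have used regularization to control such networks. Deng et al. [8] added a quadratic penalty, and Miche et al. [16] pruned the hidden layer by sparse regression. Adegoke, Jolaoso and Oduwole [1] chose an ℓ₁ penalty to keep wide networks small. They proposed an inertial extragradient method, GAME, to train them faster than FISTA [3].

Two questions behind [1] are not answered there. How many nodes does the penalty actually keep? Is there a training method that is provably much faster than FISTA on this model? The linear rate in [1] assumes strong pseudomonotonicity, which the ELM operator lacks whenever $m>N$.

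For arbitrary data, the general support bound for the LASSO is $\min\{N,m\}$ [22], which gives no pruning when $N\ge m$. Hashemi et al. [11] analyzed sparse random feature expansions by compressed sensing methods, using random inputs. Del Grande et al. [7] studied sparsity of infinite-width ReLU networks through dual certificates. The closest support bounds concern maximum likelihood for Gaussian mixtures. Polyanskiy and Wu [20] proved a logarithmic bound in one dimension by counting zeros of an analytic function. In higher dimensions, Han, Shen and Wu [10] treat random samples, and Jiang [13] randomly reweights the observations.

On the computational side, Ouyang [18] obtained the rate $O(1/T^3)$ in $T$ matrix-vector products for quadratics on the ℓ₁ ball. This concerns objective values and does not identify the selected nodes. Bastounis et al. [2] showed that computing the LASSO support is governed by a condition number, and studied it for random data. Li and Singer [15] bounded the length of the LASSO path when $N\ge m$ and every matrix entry receives independent Gaussian noise. An ELM column, however, has only $D+1$ random parameters, whatever its length.

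This study answers both questions for the sigmoid model of [1], using only the randomness already present in the hidden layer. Section 2 describes the model and the tools. Section 3 presents the algorithm and the main theorems. Section 4 compares the algorithm with FISTA and proves lower bounds. Section 5 concludes.

## 2. Extreme learning machine (ELM)

Let $D\ge1$, $d=D+1$, and
$$X=[0,1]^D,\qquad \Theta=[-1,1]^D\times[0,1],\qquad \sigma(s)=\frac1{1+e^{-s}}.$$
A network with nodes $\theta_j=(w_j,b_j)\in\Theta$ and output weights $\beta\in\mathbb R^m$ is the function $x\mapsto\sum_j\beta_j\sigma(w_j\cdot x+b_j)$. These are the activation and ranges used in [1]. We take $m\ge2$. In Sections 2 and 3, $C$ and the implied constants are absolute, and $C$ may change from line to line.

### 2.1. Prediction problem to be considered

A *data set* is any list $(x_i,y_i)\in X\times[0,1]$, $i=1,\dots,N$. Write $\langle u,v\rangle_N=N^{-1}\sum_i u_iv_i$, with norm $\|\cdot\|_N$. The hidden matrix $H$ has columns $h_j=(\sigma(w_j\cdot x_i+b_j))_i$, so $\|h_j\|_N\le1$. For $0<\lambda\le1$ we minimize
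$$J(\beta)=\tfrac12\|y-H\beta\|_N^2+\lambda\|\beta\|_1. \tag{1}$$
The objective in [1] is $2NJ$, with penalty parameter $2N\lambda$. Let $J^*$ be the minimum. Node $j$ is *active* if $\beta_j\ne0$, and $\|\beta\|_0$ counts the active nodes.

### 2.2. A variational inequalities approach

The following facts hold for any matrix $H$; see [22]. A vector $\beta$ with residual $r=y-H\beta$ minimizes $J$ if and only if
$$|\langle h_j,r\rangle_N|\le\lambda\ \text{ for all }j,\qquad \langle h_j,r\rangle_N=\lambda\operatorname{sign}\beta_j\ \text{ if }\beta_j\ne0. \tag{2}$$
All minimizers $\beta^*$ have the same residual $r^*$. It is the projection of $y$ onto $\mathcal K=\{r:|\langle h_j,r\rangle_N|\le\lambda\ \forall j\}$, that is, the solution in $\mathcal K$ of
$$\langle r^*-y,\ r-r^*\rangle_N\ge0\qquad\forall r\in\mathcal K. \tag{3}$$
Comparison with $J(0)\le1/2$ gives
$$\|r^*\|_N\le1,\qquad \|\beta^*\|_1\le\frac1{2\lambda}. \tag{4}$$
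Expanding the square and using (2), we obtain
$$J(\beta)-J^*=\tfrac12\|H(\beta-\beta^*)\|_N^2+\sum_j\big(\lambda|\beta_j|-\langle h_j,r^*\rangle_N\beta_j\big), \tag{5}$$
where every summand is nonnegative.

Unlike the variational inequality for $\beta$ in [1], problem (3) is strongly monotone. The difficulty is to recover the active nodes from an approximate solution. Call
$$\eta(w,b)=\sum_i\nu_i\,\sigma(w\cdot x_i+b),\qquad x_i\in X,\quad \sum_i|\nu_i|\le B,$$
a *certificate of mass $B$*. The sum may have any finite length. By (2) and (4), the active nodes lie in $\{|\eta|=1\}$ for a certificate of mass $1/\lambda$, namely the one with $\nu_i=r_i^*/(N\lambda)$. Studying these level sets leads to the following contributions.

- For every data set, the minimizer is with high probability unique and nondegenerate, with margins that do not depend on the data (Theorem 3.2).
- In fixed dimension, the exact minimizer can be computed in time nearly linear in $N+m$ (Theorem 3.3).
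- With high probability, one draw of the hidden layer gives polylogarithmic support for all data sets and penalties at once. This also covers robust losses (Theorem 3.4).
- The order of that bound in $m$ is optimal (Theorem 4.2).

### 2.3. Mathematical tools

We count real arithmetic operations, comparisons and evaluations of elementary functions at unit cost. We use Markov's inequality $\|p'\|_\infty\le k^2\|p\|_\infty$ for polynomials of degree at most $k$ on $[-1,1]$, and the following lemmas.

**Lemma 2.1** (Pólya [19]). *If $p$ is a monic complex polynomial of degree $q\ge1$ and $a>0$, then $\{t\in\mathbb R:|p(t)|\le a^q\}$ has measure at most $4a$.*

**Lemma 2.2** ([24], with Sauer's lemma). *Let $\mathcal V$ be a vector space of real functions of dimension at most $n$, and fix $a\in\mathbb R$. The sets $\{g<a\}$, $g\in\mathcal V$, cut out at most $(M+1)^n$ subsets of any $M$ points.*

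**Lemma 2.3** (Ellipsoid method [5, Theorem 2.4]). *Let a convex body lie in the unit ball of $\mathbb R^n$ and contain a ball of radius $a$. A convex function on it with values in $[0,2]$ can be minimized to accuracy $\varepsilon\le1$ in $O(n^2\log(4/(a\varepsilon)))$ iterations. Each iteration uses a separation query, at most one gradient, and $O(n^2)$ further operations.*

**Lemma 2.4.** *Let $0<\tau\le1$ and $k=\lceil d\log(4d/\tau)\rceil$. The degree-$k$ Chebyshev interpolant $p$ of $\sigma$ on $[-d,d]$ satisfies $|p-\sigma|\le\tau$ there. Moreover,*
$$p(w\cdot x+b)=\sum_{|\alpha|\le k}x^\alpha v_\alpha(w,b),\qquad v_\alpha(w,b)=\frac{p^{(|\alpha|)}(b)\,w^\alpha}{\alpha!},$$
*and this sum has $n=\binom{D+k}{D}\le(e(1+k/D))^D$ terms.*

*Proof.* We have $|\sigma(s)|\le1$ for $|\operatorname{Im}s|\le\pi/2$. This strip contains the Bernstein ellipse of $[-d,d]$ with parameter $\varrho=e^{1/d}$, because $d\sinh(1/d)<\pi/2$. By [23, Theorem 8.2], the error is at most $4\varrho^{-k}/(\varrho-1)\le4de^{-k/d}\le\tau$. The expansion is Taylor's formula. ∎

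## 3. Proposed algorithm and convergence results

Let $\mathbb P_0$ be the uniform probability on $\Theta$. The following assumption holds throughout this section.

**Assumption 1.** The nodes are independent, and each has density at most $\kappa$ with respect to $\mathbb P_0$.

The ELM of [1] has $\kappa=1$. Any prescribed hidden layer satisfies the assumption with $\kappa=2^Dm^d$ once each node is resampled uniformly in $\Theta$ within sup-distance $1/m$ of its position.

Fix a failure probability $0<\delta\le1/2$, and put
$$\Lambda=d^2\log\frac2\lambda\,\log\frac{d\kappa m}{\delta},\qquad Q(B)=3d^2\log(24B),\qquad \gamma=\lambda\Big(\frac{\delta}{\kappa m(11d)^3}\Big)^{Q(1/\lambda)}.$$
Then $\gamma\le\lambda/m$ and $\log(1/\gamma)=O(\Lambda)$. In Lemma 2.4,
$$\log(1/\tau)=O(\Lambda)\quad\Longrightarrow\quad n\le(C\Lambda)^D. \tag{6}$$

### 3.1. Proposed algorithm

**Algorithm 1** (Exact training).

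**Inputs:** the data, the nodes, $\lambda$, $\kappa$ and $\delta$.

**Step 1.** Apply Lemma 2.4 with $\tau=\lambda\gamma^2/2000$. Form the $N\times n$ matrix $U=(x_i^\alpha)$ and the $n\times m$ matrix $V=(v_\alpha(\theta_j))$. Factor $U=WR$, where the columns of $W$ are a $\langle\cdot,\cdot\rangle_N$-orthonormal basis of the range of $U$. Let $a_j$ be the columns of $RV$, and let $\bar y=W^\top y/N$.

**Step 2.** Let $u^*$ denote the projection of $\bar y$ onto $\{u:|a_j\cdot u|\le\lambda\ \forall j\}$. Use the ellipsoid method to find $u$ with $\|u-u^*\|_2\le\gamma/16$.

**Step 3.** Set $I=\{j:|a_j\cdot u|>\lambda-\gamma/2\}$ and $s_j=\operatorname{sign}(a_j\cdot u)$ for $j\in I$.

**Step 4.** Form the submatrix $H_I$ of true columns and solve
$$N^{-1}H_I^\top H_I\,\beta_I=N^{-1}H_I^\top y-\lambda s.$$

**Output:** $\beta_I$, extended by zeros.

Step 3 is a screening step in the spirit of [9]. What must be proved is that this precision, chosen without looking at the data, finds exactly the active nodes. The key is a sublevel-set estimate of Cartan–Remez type; see [17] for general estimates of this kind. The version below holds for all certificates and has an exponent polynomial in the dimension.

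**Lemma 3.1.** *For every certificate $\eta$ of mass $B\ge1$ and every $\varepsilon>0$,*
$$\mathbb P_0\big(\big||\eta|-1\big|\le\varepsilon\big)\le(11d)^3\,\varepsilon^{1/Q(B)}.$$

*Proof.* Write $Q=Q(B)$ and $A=\log(24B)$. We estimate $\mathbb P_0(|\eta-1|\le\varepsilon)$ and then apply the result to $-\eta$.

The function $\eta(0,b)$ is a constant multiple of $\sigma(b)$, and $\sigma(1)/\sigma(0)>7/5$. Thus $\eta(0,0)$ and $\eta(0,1)$ cannot both lie in $(5/6,7/6)$. Choose $\theta_0=(0,b_0)$, with $b_0\in\{0,1\}$, such that $|\eta(\theta_0)-1|\ge1/6$. For $\theta'\in\Theta$, let
$$g(t)=\eta(\theta_0+t(\theta'-\theta_0))-1=\sum_i\nu_i\sigma(b_0+tz_i)-1,$$
where the $z_i$ are real and $|z_i|\le d$.

Put $t=(v-1)/d$ with $|\arg v|<\pi/4$. Then $s=b_0+tz_i=(b_0-z_i/d)+(z_i/d)v$ satisfies $|\operatorname{Im}s|\le|\operatorname{Re}s|+2$. If $|\operatorname{Re}s|\ge1/2$, then $|1+e^{-s}|\ge1-e^{-1/2}$. Otherwise $|\operatorname{Im}s|\le5/2$, and $|1+e^{-s}|\ge\sin(5/2)$. In both cases $|\sigma(s)|\le3$, so $|g|\le4B$.

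The substitution $v=\sqrt{(1+\zeta)/(1-\zeta)}$ turns $g/(4B)$ into a holomorphic function $f(\zeta)$ on the unit disc, with $|f|\le1$ and $|f(0)|\ge e^{-A}$. The interval $0\le t\le1$ corresponds to $0\le\zeta\le1-\rho$, where
$$\rho^{-1}=\tfrac12\big((1+d)^2+1\big)\le\tfrac54d^2.$$
Factoring out the Blaschke product over the zeros $\xi$ of $f$ gives
$$-\log|f(\zeta)|=\psi(\zeta)+\sum_\xi G(\zeta,\xi),\qquad G(\zeta,\xi)=\log\Big|\frac{1-\bar\xi\zeta}{\zeta-\xi}\Big|,$$
where $\psi\ge0$ is harmonic. Evaluation at $0$ shows that $\psi(0)+\sum_\xi(1-|\xi|)\le A$.

Let $0\le\zeta\le1-\rho$. Harnack's inequality gives $\psi(\zeta)\le2\psi(0)/\rho$. If $1-|\xi|<\rho/2$, then $|\zeta-\xi|\ge(1-\zeta)/2$, and
$$G(\zeta,\xi)=\frac12\log\Big(1+\frac{(1-\zeta^2)(1-|\xi|^2)}{|\zeta-\xi|^2}\Big)\le\frac{8(1-|\xi|)}\rho.$$
The other zeros $\xi_1,\dots,\xi_q$ number $q\le2A/\rho\le Q$. Since $8A/\rho\le4Q$,
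$$|f(\zeta)|\ge e^{-4Q}\prod_{l=1}^q\frac{|\zeta-\xi_l|}2.$$
It follows that $\{\zeta\in[0,1-\rho]:|f(\zeta)|\le\varepsilon\}$ has measure at most $8e^4\varepsilon^{1/Q}$. Indeed, this is trivial if $\varepsilon e^{4Q}\ge1$. Otherwise the set is empty when $q=0$, and for $q\ge1$ Lemma 2.1 gives the bound $8(\varepsilon e^{4Q})^{1/q}\le8e^4\varepsilon^{1/Q}$.

We have $|f|\le|g|$ and $t'(\zeta)\le\rho^{-3/2}/d\le1.4d^2$. Hence $\{t\in[0,1]:|g(t)|\le\varepsilon\}$ has measure at most $612d^2\varepsilon^{1/Q}$. In polar coordinates about $\theta_0$, a uniform point of $\Theta$ is $\theta_0+t(\theta'-\theta_0)$, where $\theta'$ is the far end of its ray. Given $\theta'$, the variable $t$ has density $d\,t^{d-1}\le d$. The result follows because $2\cdot612<11^3$. ∎

### 3.2. Convergence results

The next proof removes one node at a time, so that the remaining certificate is independent of that node. This device comes from smoothed analysis [4, 15]. Spielman and Teng [21] used margins of a similar kind to round approximate solutions of perturbed linear programs.

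**Theorem 3.2.** *Fix a data set and $\lambda\in(0,1]$ before drawing the nodes. With probability at least $1-\delta$, problem (1) has a unique minimizer $\beta^*$, and its support $S$ satisfies:*

1. *$|\langle h_j,r^*\rangle_N|\le\lambda-\gamma$ for $j\notin S$, and $|\beta_j^*|\ge\gamma$ for $j\in S$;*
2. *$\|Hz\|_N\ge2\lambda\gamma\|z\|_\infty$ for every $z$ supported in $S$;*
3. *$J(\beta)-J^*\ge\frac12\lambda^2\gamma^4\|\beta-\beta^*\|_\infty^2$ whenever $J(\beta)\le J(0)$.*

*Proof.* Let $\beta^{(j)}$ minimize $J$ subject to $\beta_j=0$. Its residual $r^{(j)}$ is determined by the other nodes and has norm at most $1$. Put $c_j=\langle h_j,r^{(j)}\rangle_N$. Conditionally on the other nodes, $c_j/\lambda$ is the value at $\theta_j$ of a fixed certificate of mass $1/\lambda$. By Lemma 3.1,
$$\mathbb P\big(\big||c_j|-\lambda\big|\le\gamma\big)\le\kappa(11d)^3(\gamma/\lambda)^{1/Q(1/\lambda)}=\delta/m.$$
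Work on the event that $\big||c_j|-\lambda\big|>\gamma$ for all $j$, and define $S=\{j:|c_j|>\lambda+\gamma\}$.

If $j\notin S$, then $|c_j|<\lambda-\gamma$, so $\beta^{(j)}$ satisfies (2) for the full problem. Hence $r^*=r^{(j)}$ and $|\langle h_j,r^*\rangle_N|<\lambda-\gamma$. Every minimizer therefore vanishes at $j$.

If $j\in S$, changing coordinate $j$ of $\beta^{(j)}$ to $\gamma\operatorname{sign}c_j$ lowers $J$ by at least $\gamma(|c_j|-\lambda)-\gamma^2/2\ge\gamma^2/2$. Thus
$$j\in S,\ \beta_j=0\quad\Longrightarrow\quad J(\beta)\ge J^*+\gamma^2/2. \tag{7}$$
Consequently every minimizer $\beta^*$ has support exactly $S$. Setting its $j$th coordinate to zero raises $J$ by at most $|\beta_j^*|^2/2$, by (5). Together with (7), this completes part 1.

Let $z\ne0$ be supported in $S$. Choose a real $t$ of least absolute value such that $\beta^*+tz$ has a zero coordinate in $S$. By (4), $|t|\le1/(2\lambda\|z\|_\infty)$. No coordinate has reversed its sign, so the sum in (5) vanishes at $\beta^*+tz$. Now (7) gives $|t|\,\|Hz\|_N\ge\gamma$, which proves part 2. Uniqueness follows because all minimizers have the same residual.

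Finally, let $\Delta=J(\beta)-J^*\le1/2$. By (5) and part 1,
$$\|H(\beta-\beta^*)\|_N\le\sqrt{2\Delta},\qquad \sum_{j\notin S}|\beta_j|\le\frac\Delta\gamma\le\frac{\sqrt{2\Delta}}{2\gamma}.$$
The restriction $z$ of $\beta-\beta^*$ to $S$ thus satisfies $\|Hz\|_N\le2\sqrt{2\Delta}/\gamma$. Part 2 gives $\|z\|_\infty\le\sqrt{2\Delta}/(\lambda\gamma^2)$. The coordinates outside $S$ obey the same bound, and part 3 follows. ∎

**Theorem 3.3.** *Fix any data set and $\lambda\in(0,1]$ before drawing the nodes. With probability at least $1-\delta$, Algorithm 1 returns the exact minimizer of (1) in at most*
$$(N+m)(C\Lambda)^{5D}$$
*operations.*

*Proof.* Work on the event of Theorem 3.2. The matrix $\tilde H=UV$ has columns $\tilde h_j=Wa_j$ and differs entrywise from $H$ by at most $\tau$. In particular, $\|a_j\|_2=\|\tilde h_j\|_N\le2$. Let $\tilde\beta$ minimize (1) with $\tilde H$ in place of $H$, and put $\tilde r=y-\tilde H\tilde\beta$. By (3), $\tilde r=Wu^*+(y-W\bar y)$. Hence $\langle\tilde h_j,\tilde r\rangle_N=a_j\cdot u^*$.

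Put $\varepsilon=\tau/(2\lambda)=\gamma^2/4000$. By (4), $\|(H-\tilde H)\beta\|_N\le\varepsilon$ for $\beta=\beta^*$ and for $\beta=\tilde\beta$. Both optimal residuals have norm at most $1$. Switching matrices therefore raises the objective of either minimizer by at most $\varepsilon+\varepsilon^2/2$, so $J(\tilde\beta)-J^*\le3\varepsilon$. By (5),
$$\|\tilde r-r^*\|_N\le\sqrt{6\varepsilon}+\varepsilon\le\gamma/16.$$
For every $j$ it follows that
$$|a_j\cdot u-\langle h_j,r^*\rangle_N|\le2\|u-u^*\|_2+2\|\tilde r-r^*\|_N+\tau<\gamma/2.$$
By (2) and part 1 of Theorem 3.2, $I=S$ and $s_j=\operatorname{sign}\beta_j^*$. The system in Step 4 is then the equality part of (2), and it is nonsingular by part 2. The output is $\beta^*$.

We also have $|S|\le n$. Otherwise some $z\ne0$ supported in $S$ would satisfy $\tilde Hz=0$. Then $\|Hz\|_N\le\tau m\|z\|_\infty<2\lambda\gamma\|z\|_\infty$, contradicting part 2.

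Since $n>\max\{k,D\}$, Steps 1, 3 and 4 cost $O((N+m)n^2+n^3)$. In Step 2, intersect the feasible set with the unit ball. The intersection contains $u^*$ and the ball of radius $\lambda/2$ about the origin. By strong convexity, it suffices to minimize $\frac12\|u-\bar y\|_2^2$ over it to accuracy $\gamma^2/512$. By Lemma 2.3 this takes $O(n^2\Lambda)$ iterations, each of cost $O(mn+n^2)$. The total is $O((N+m)n^4\Lambda)$, and (6) completes the proof. ∎

**Remark 1** (Large dimension). One may instead take $U=H$ and $V$ equal to the identity. The same proof gives exact training in $O(NmD+Nm^2+m^4\Lambda)$ operations. This is polynomial in $D$ and independent of the numerical values of the data.

**Remark 2** (Linear convergence). Part 3 of Theorem 3.2 gives an explicit linear rate without strong pseudomonotonicity. FISTA with step $1/m$ satisfies $J(\beta^k)-J^*\le2m\|\beta^0-\beta^*\|_2^2/(k+1)^2$ [3]. Start at zero and restart every $\lceil3m/(\lambda\gamma^2)\rceil$ iterations. Each cycle then at least halves the objective gap. For fixed $D,\lambda,\kappa,\delta$, the cycle length is polynomial in $m$.

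### 3.3. Sparsity result

We now allow the data and the penalty to be chosen after the nodes are seen, as happens in cross-validation. The proof combines Lemma 3.1 with the unbalanced double sampling used for ε-nets [14].

**Theorem 3.4.** *With probability at least $1-\delta$, the following holds simultaneously for all $N$, all inputs $x_1,\dots,x_N\in X$, all $\lambda\in(0,1]$, and all $r\in\mathbb R^N$ with $N^{-1}\sum_i|r_i|\le1$:*
$$\#\{j:|\langle h_j,r\rangle_N|=\lambda\}\le\Big(Cd^2\log\frac2\lambda\,\log\frac{d\kappa m}\delta\Big)^D. \tag{8}$$
*In particular, the right side bounds the number of active nodes of every minimizer of (1), for every data set.*

*Proof.* Fix an integer $\ell\ge1$ and put $B=e^\ell$. Define $\varepsilon$ by
$$\kappa(11d)^3(3\varepsilon)^{1/Q(B)}=\frac1{2m^2},$$
and apply Lemma 2.4 with $\tau=\varepsilon/B$. Replacing $\sigma$ by $p$ in a certificate $\eta$ of mass $B$ gives a function $\tilde\eta$ with $|\eta-\tilde\eta|\le\varepsilon$ on $\Theta$. All such $\tilde\eta$ lie in the span of the $n$ functions $v_\alpha$. The set $R_\eta=\{|\tilde\eta-1|<2\varepsilon\}$ satisfies
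$$\{\eta=1\}\subset R_\eta\subset\{|\eta-1|\le3\varepsilon\}.$$
By Lemma 3.1, each node falls in a fixed $R_\eta$ with probability at most $1/(2m^2)$.

Let $E$ be the event that some $R_\eta$ contains at least $s$ nodes. It is a union of open subsets of $\Theta^m$, so a countable list of certificates suffices to witness it. Form an $m\times m$ array whose $j$th row consists of $\theta_j$ followed by $m-1$ independent copies. Let $E'$ be the event that some $R_\eta$ cuts out at least $s$ positions of the array, all in the first column. On $E$, the first witness in the list misses all the new points with conditional probability at least $1/2$. Hence $\mathbb P(E)\le2\mathbb P(E')$.

Permuting each row independently and uniformly preserves the law of the array. Condition on the array before permutation. Each $R_\eta$ is an intersection of two sets of the type in Lemma 2.2, so at most $(m^2+1)^{2n}\le m^{6n}$ sets of positions are cut out. A given set of at least $s$ positions is moved into the first column with probability at most $m^{-s}$. Therefore
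$$\mathbb P(E)\le2m^{6n-s}.$$
For $s=6n+\ell+\lceil\log_2(2/\delta)\rceil$, this is at most $2^{-\ell}\delta$. With probability at least $1-\delta$, the event $E$ occurs for no $\ell$.

Given $\lambda$ and $r$, take $\ell=\lceil\log(2/\lambda)\rceil$ and use the two certificates with $\nu_i=\pm r_i/(N\lambda)$. The left side of (8) is less than $2s$. Since $\log(1/\tau)=O(\Lambda)$, (6) gives $2s\le(C\Lambda)^D$. The last assertion follows from (2) and (4). ∎

**Remark 3** (Robust losses). Replace the squared loss by $N^{-1}\sum_i\phi(y_i-(H\beta)_i)$, where $\phi$ is $1$-Lipschitz and need not be convex. At a local minimizer, Clarke's optimality condition gives (2) for some $r\in[-1,1]^N$. Thus (8) bounds the support of every local minimizer. After scaling, this includes the absolute, Huber and Tukey losses.

## 4. Comparison and sharpness

In this section the constants $c,C,C_1,C_2>0$ may depend on $D$.

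### 4.1. Comparison of algorithms

FISTA concentrates weight on a few nodes only slowly. Chizat [6] analyzed this effect for optimization over measures. The following elementary version holds for every data set.

**Proposition 4.1.** *Run FISTA on (1) from zero, with step $1/L$ and $L\ge\|H\|_2^2/N$. Its iterates satisfy*
$$k^2\|\beta^k\|_0\ge\tfrac14\sigma(-D)^2\,m\,\big(J(0)-J(\beta^k)\big).$$

*Proof.* Every entry of $H$ is at least $\sigma(-D)$, so $L\ge m\sigma(-D)^2$. FISTA takes a proximal gradient step from $z^k=\beta^k+\omega_k(\beta^k-\beta^{k-1})$, where $0\le\omega_k\le1$ and $\beta^{-1}=\beta^0=0$. By [3, Lemma 2.3],
$$J(\beta^{k+1})+\tfrac L2\|\beta^{k+1}-\beta^k\|_2^2\le J(\beta^k)+\tfrac L2\|\beta^k-\beta^{k-1}\|_2^2.$$
Thus $J(\beta^k)\le1/2$ for all $k$, and $\|y-Hz^k\|_N\le3$. It follows that $\|\beta^{k+1}-z^k\|_\infty\le(3+\lambda)/L\le4/L$. Summing twice gives $\|\beta^k\|_\infty\le4k^2/L$. Finally,
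$$J(0)-J(\beta^k)\le\langle y,H\beta^k\rangle_N\le\|\beta^k\|_0\|\beta^k\|_\infty. \qquad ∎$$

Fix $D$ and $\lambda$. To reach an iterate of polylogarithmic support that improves on the zero network by a fixed amount, FISTA needs at least $\sqrt m/\operatorname{polylog}m$ iterations. Each costs order $Nm$ in the usual implementation. Algorithm 1 finds the exact minimizer in $(N+m)\operatorname{polylog}m$ operations in total.

### 4.2. Lower bound for the size of the trained ELM

Put $\omega=m^{-1/(2d)}$. Call a hidden layer *dense* if every point of $\Theta$ is within sup-distance $\omega$ of a node. Partitioning $\Theta$ into at most $C\sqrt m$ congruent boxes of side at most $\omega$ shows that uniform nodes are dense with probability at least $1-C\sqrt m\,e^{-c\sqrt m}$.

**Theorem 4.2.** *Let $m\ge m_0(D)$ and $\exp(-m^{1/(5d)})\le\lambda\le1/6$. There is a data set, depending only on $D,m,\lambda$, such that for every dense hidden layer every minimizer of (1) has at least $c\log^D(m/\lambda)$ active nodes.*

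*Proof.* Put $\varepsilon=(\lambda/m)^{1/(9d)}$. For $w$ uniform on $[-1,1]^D$, define
$$(T\varphi)(x)=\mathbb E\,[\sigma(w\cdot x+1)\varphi(w)].$$

*Step 1: a large space of targets.* Let $\sigma_j=\sigma^{(j)}(1)/j!$. The poles of $\sigma$ nearest to $1$ are $\pm i\pi$, each with residue $1$. All other poles are at distance greater than $9$. With $R=|1+i\pi|<4$ and $\vartheta=\arctan\pi$, this gives
$$|\sigma_j|=2R^{-j-1}|\cos((j+1)\vartheta)|+O(9^{-j}).$$
Since $|\cos j\vartheta|+|\cos((j+1)\vartheta)|\ge\sin\vartheta$, at least one of any two consecutive large integers $j$ satisfies $|\sigma_j|\ge4^{-j}$. Let $\mathcal V_k$ be spanned by the monomials $w^\alpha$ with $|\alpha|\le k$ and $|\sigma_{|\alpha|}|\ge4^{-|\alpha|}$. For large $k$ its dimension $n_k$ is at least $ck^D$. We claim that
$$\|Tp\|_{L^2(X)}\ge e^{-C_1k}\|p\|_\infty\qquad(p\in\mathcal V_k). \tag{9}$$

Let $p=\sum_\alpha p_\alpha w^\alpha$ have sup norm $1$ on $[-1,1]^D$. Markov's inequality gives $\mathbb Ep^2\ge ck^{-2D}$. Expansion in products of Chebyshev polynomials gives $\sum_\alpha|p_\alpha|\le C^k$. As $\mathbb Ep^2=\sum_\alpha p_\alpha\mathbb E[w^\alpha p]$, some monomial of $\mathcal V_k$ satisfies $|\mathbb E[w^\alpha p]|\ge C^{-k}$. The Taylor coefficient of $x^\alpha$ in $Tp$ at the origin is
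$$\sigma_{|\alpha|}\frac{|\alpha|!}{\alpha!}\,\mathbb E[w^\alpha p],$$
so it also has modulus at least $C^{-k}$.

The function $Tp$ is holomorphic and bounded by $1$ on the product of the strips $|\operatorname{Im}x_i|<1/D$. By the two-constants theorem, there is $\chi=\chi(D)>0$ such that every holomorphic $g$ bounded by $1$ on one such strip satisfies
$$\max_{|z|\le1/(2D)}|g(z)|\le\Big(\max_{[0,1]}|g|\Big)^\chi.$$
Apply this in each variable in turn. Cauchy's estimate then bounds the above coefficient by $(2D)^k(\max_X|Tp|)^{\chi^D}$. Hence $\max_X|Tp|\ge C^{-k}$. Since $Tp$ is $D$-Lipschitz, $\|Tp\|_{L^2(X)}\ge c(\max_X|Tp|)^{1+D/2}$. This proves (9).

*Step 2: a target far from all small networks.* Take $k=\lfloor\log(1/\varepsilon)/(3C_1)\rfloor$. By (9), the functions
$$T\big((1+p)/4\big),\qquad p\in\mathcal V_k,\quad\|p\|_\infty\le1,$$
contain an $n_k$-dimensional $L^2$ ball of radius $\varepsilon^{1/3}/4$. Comparing volumes, at least $\varepsilon^{-n_k/2}$ balls of radius $3\varepsilon$ are needed to cover them, provided $m_0$ is large.

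Networks with at most $s$ nodes in $\Theta$ and $\|\beta\|_1\le1/\lambda\le\varepsilon^{-9d}$ have a uniform $\varepsilon$-net of size at most $\varepsilon^{-C_2s}$. To obtain it, round each node to accuracy $\varepsilon\lambda/(2d)$ and take an $\varepsilon/2$-net of the weights in ℓ₁. Hence there is $f=T\varphi$, with $0\le\varphi\le1/2$, whose $L^2$ distance exceeds $2\varepsilon$ from every such network with fewer than $n_k/(2C_2)$ nodes.

*Step 3: the data.* Partition $X$ into $N/2$ congruent cubes, and label their centers by $f$. Add $N/2$ copies of the input $0$, with label $f(0)+2\lambda/\sigma(1)\le1$. We identify a function on $X$ with its vector of values at the inputs. Choose the partition so fine that every $(D/\lambda)$-Lipschitz function $g$ satisfies
$$\|g\|_{L^2(X)}\le\sqrt2\,\|g\|_N+\varepsilon/2. \tag{10}$$
By construction, $\langle h_j,y-f\rangle_N=\lambda\sigma(b_j)/\sigma(1)$. Therefore $J$ differs by a constant from
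$$\mathcal E(\beta)=\tfrac12\|f-H\beta\|_N^2+\lambda\sum_j\Big(|\beta_j|-\beta_j\frac{\sigma(b_j)}{\sigma(1)}\Big), \tag{11}$$
in which all terms are nonnegative.

*Step 4: every minimizer is close to $f$.* Move the mass that $\varphi$ places at each point $(w,1)$ to a node within distance $\omega$. This gives $\beta\ge0$ with $\|\beta\|_1\le1/2$ and $\mathcal E(\beta)\le C\omega$.

For a second comparison, take $p$ from Lemma 2.4 with $\tau=\lambda$. Its degree is at most $k'\le Cm^{1/(5d)}$, so $4dk'^2\omega\le1$ for large $m$. Markov's inequality gives $\max_\Theta|P|\le2\max_j|P(\theta_j)|$ for all polynomials $P$ of degree at most $k'$. By the Hahn–Banach theorem, there is $\beta$ with $\|\beta\|_1\le1$ and
$$\sum_j\beta_jP(\theta_j)=\mathbb E[P(w,1)\varphi(w)]$$
for all such $P$. Taking $P(w,b)=p(w\cdot x_i+b)$ gives $\|f-H\beta\|_N\le3\lambda/2$, and so $\mathcal E(\beta)\le3\lambda$.

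Every minimizer therefore satisfies
$$\|f-H\beta^*\|_N^2\le C\min\{\omega,\lambda\}\le C(\lambda/m)^{1/(4d)}\le\varepsilon^2.$$
By (4), the difference between $f$ and the trained network is $(D/\lambda)$-Lipschitz. By (10), its $L^2$ norm is less than $2\varepsilon$. Step 2 now gives $\|\beta^*\|_0\ge n_k/(2C_2)\ge c\log^D(m/\lambda)$. ∎

**Remark 4** (Randomness is necessary). Suppose that $m'$ nodes have bias $1$ and that they are distinct. Their activation functions are linearly independent: on a generic line through the origin they become $\sigma(c_jt+1)$ with distinct $c_j$, and for $c_j\neq0$ the poles have real part $-1/c_j$. Use Step 3 with $f$ equal to half their average, and with enough inputs to preserve independence. Then (11) has a unique zero, and that zero uses all $m'$ nodes. A regular grid containing the face $b=1$ can thus be forced to keep $m^{D/(D+1)}$ nodes. By Theorem 3.4, perturbing its nodes at random by $1/m$ reduces this to a polylogarithmic number.

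**Remark 5** (The activation matters). Theorem 3.4 fails for ReLU nodes when $D\ge2$. Fix $\lambda\le1/6$, take $f(x)=\mathbb E(w\cdot x+1)_+/(2d)$, and use the label $f(0)+2\lambda$ in Step 3. With a fine enough partition, the first comparison in Step 4 shows that every minimizer on a dense layer has $L^2$ error at most $C\sqrt\omega$. On a small cube at the corner $(1,\dots,1)$ we have $\partial_1^2f\ge c$, because the hyperplane $w\cdot x=-1$ crosses the interior of $[-1,1]^D$. A network with $s$ nodes has at most $s+1$ linear pieces on each line, so its error is at least $c(s+1)^{-2}$. Hence $s+1\ge cm^{1/(8d)}$.

## 5. Conclusion

A random sigmoid hidden layer makes ℓ₁-regularized training sparse and nondegenerate without any model for the data. For fixed dimension and fixed $\lambda\le1/6$, the largest number of active nodes over all data sets is $\Theta(\log^Dm)$ with high probability. For each data set, the exact minimizer can be found in time nearly linear in $N+m$, by solving one low-dimensional variational inequality and one small linear system.

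The constants are large and the exponents grow with $D$. The theorems therefore describe wide networks in low dimension, and make no prediction for the experiments in [1]. The running time is stated in exact real arithmetic. When $\lambda$ and $m$ vary together, the worst-case size in the range of Theorem 4.2 lies between constant multiples of $\log^D(m/\lambda)$ and $(\log m\,\log(2/\lambda))^D$. Its exact order in that regime remains open.
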